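\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\hw}{\hat{\boldsymbol{w}}}
\newcommand{\tw}{\hat{\tilde{\boldsymbol{w}}}}

\title{A Short Proof of Benign Overfitting with a Bias Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In high dimensions, the maximum margin classifier can fit mislabeled training points and yet predict almost optimally. \citet{Kondo2025} proved this for classifiers with an intercept under heavy-tailed mixtures, through a perturbation argument built on the general theorems of \citet{Hashimoto2025}. We give a direct proof that uses neither. The optimality conditions write each Lagrange multiplier as a positive part, and a weighted sum of these identities bounds the alignment of the classifier with the signal. The intercept $b$ drops out of this sum because $(1-b)_+ + (1+b)_+\ge 2$. One argument covers clean and noisy labels at all signal strengths, and it gives the same error bounds under weaker hypotheses. In particular, the extra condition on the covariance previously attributed to the intercept is unnecessary.
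\end{abstract}

\section{Introduction}
A predictor overfits benignly if it fits noisy training data exactly while its test error stays close to the best possible. In linear classification the standard example is the maximum margin classifier, the directional limit of gradient descent on separable data \citep{Soudry2018}. Early guarantees concerned Gaussian and sub-Gaussian mixtures \citep{Chatterji2021, Cao2021, Wang2022}. \citet{Hashimoto2025} reached mixtures with only a few finite moments, and \citet{Kondo2025} added an intercept. The main result of the last paper, its Theorem~3, bounds the test error under label noise.

The existing proof of that theorem has three layers. \citet{Hashimoto2025} first identify the maximum margin classifier with the least squares interpolator, which amounts to showing that every training point is a support vector \citep[see][]{Hsu2021}. They then analyze the interpolator, with two alternative sets of hypotheses on the signal. Finally, \citet{Kondo2025} appends a constant feature and bounds its effect on each of their five events. This last step costs a new lower bound on $\Tr(\Sigma)$, which that paper suggests may come from the method.

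We work with the margin problem itself and never determine which points are support vectors. Two earlier ideas are closest to ours. \citet{Frei2023} derive benign overfitting from the Karush--Kuhn--Tucker (KKT) conditions, by showing that all multipliers are positive and comparable. They need the inputs themselves to be nearly orthogonal and of similar length, which fails here when the signal is strong or the noise scale varies widely. \citet{Shamir2022} shows, in an asymptotic setting, that nearly orthogonal coordinates turn margin maximization into the minimization of a hinge-type loss in the remaining coordinates. Our identity \eqref{eq:fixed} is a finite-sample, first-order form of that observation. What we add is a monotonicity argument that extracts the error bound from the identity, whatever the value of the intercept.

The paper makes three contributions.
\begin{enumerate}
    \item We prove Theorems 1 and 3 of \citet{Kondo2025} at once, from one deterministic lemma (Lemma~\ref{lem:main}) and routine moment estimates. Theorem~2 of that paper takes a few more lines.
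    \item We remove the trace condition due to the intercept and the two alternative signal regimes, and we weaken the remaining dimension requirement.
    \item We prove all the required concentration bounds (Appendix~\ref{sec:events}). Apart from textbook facts, the error bounds rely only on the moment inequality of \citet{vonBahr1965}.
\end{enumerate}

\section{Preliminaries and Problem Setup}
The setting is that of \citet{Kondo2025}, with the data model of \citet{Hashimoto2025}.

\subsection{Model (EM)}
Fix a nonzero $\bmu\in\R^p$, a nonzero positive semidefinite $\Sigma\in\R^{p\times p}$ and $\eta\in[0,1/2)$. Let
\[
\bs x=y\bmu+\bs z,\qquad \bs z=g\bs v,\qquad \bs v=\Sigma^{1/2}\bs\xi,\qquad y_N=sy,
\]
where $y,s,g,\bs\xi$ are independent and satisfy the following.
\begin{enumerate}
    \item The label $y$ is uniform on $\{-1,1\}$, and the sign $s$ equals $-1$ with probability $\eta$.
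    \item The scale $g>0$ has $\E g^2=1$, $\|g\|_{L^l}<\infty$ and $\E g^{-k}<\infty$, where $l\in[2,\infty]$ and $k\in(2,4]$.
    \item The entries of $\bs\xi$ are independent, with mean $0$, variance $1$ and $\E|\xi_j|^r\le K$, where $r\in(2,4]$.
\end{enumerate}
We observe $n$ independent copies $(\bs x_i,y_{N,i})$ of $(\bs x,y_N)$. Jensen's inequality gives $K\ge1$ and $\E g^{-2}\ge 1$.

\subsection{The Inhomogeneous Model}
Put $\tilde{\bs x}=(\bs x,1)$ and $\tilde{\bs z}=(\bs z,1)$. The maximum margin classifier $\tw=(\hw,\hat b)$ solves
\begin{equation}\label{eq:svm}
\min_{\bs w,b}\ \tfrac12\big(\|\bs w\|^2+b^2\big)\quad\text{subject to}\quad y_{N,i}\big(\langle\bs w,\bs x_i\rangle+b\big)\ge1\quad(1\le i\le n).
\end{equation}
The sample is \emph{separable} if these constraints are feasible. For every separable sample, gradient descent on the logistic or exponential loss, with a small enough step size, converges in direction to $\tw$ \citep[Theorem~3]{Soudry2018}. Our statements about gradient descent follow from separability in this way, as in the earlier papers.

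Given the sample, the test errors against clean and noisy labels are
\[
\mathcal R=\mathbb P_{(\bs x,y)}\big(\langle\tw,y\tilde{\bs x}\rangle\le0\big),\qquad
\mathcal R_N=\mathbb P_{(\bs x,y_N)}\big(\langle\tw,y_N\tilde{\bs x}\rangle\le0\big)\le\eta+\mathcal R .
\]
Let $m=\langle\hw,\bmu\rangle$. Since $\langle\tw,y\tilde{\bs x}\rangle=m+y\langle\tw,\tilde{\bs z}\rangle$, Markov's inequality gives the usual reduction
\begin{equation}\label{eq:cheb}
\mathcal R\le\|\E[\tilde{\bs z}\tilde{\bs z}^\top]\|\,\frac{\|\tw\|^2}{m^2}\qquad\text{whenever }m>0.
\end{equation}
Here $\|\E[\tilde{\bs z}\tilde{\bs z}^\top]\|=\max\{\|\Sigma\|,1\}$.

\subsection{Notations and Key Events}
For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We write $t_+=\max\{t,0\}$ and
\[
\tau=\Tr(\Sigma),\qquad \rho=\frac{\E g^{-2}}{\tau},\qquad \theta=1-2\eta,\qquad
\kappa=\begin{cases}\min\{\eta,\theta\}&\text{if }\eta>0,\\ 1&\text{if }\eta=0.\end{cases}
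\]
Rescale the $i$-th observation by $a_i=1/(g_i\sqrt\tau)$ and split it along $\bmu$:
\begin{equation}\label{eq:split}
a_iy_{N,i}\bs x_i=\sigma_i\bmu+\bs u_i,\qquad \bs u_i\perp\bmu .
\end{equation}
Let $\bs a=(a_i)$ and $\bsig=(\sigma_i)$, let $U$ have rows $\bs u_i^\top$, and put $G=UU^\top$. One should think of $\sigma_i$ as close to $a_i$ for a clean label and to $-a_i$ for a flipped one. The proof takes place on four events:
\begin{align*}
F_1&:=\big\{\|G-I_n\|\le\theta/32\big\}, &&\text{(Near-orthonormality)}\\
F_2&:=\big\{\|\bs a\|\le2\sqrt{n\rho}\ \text{ and }\ \|\bsig\|\le2\sqrt{n\rho}\big\}, &&\text{(Total weight)}\\
F_3&:=\Big\{\textstyle\sum_{i:\,y_{N,i}=j}a_i\sigma_i\ge\theta n\rho/4\ \text{ for both }j=\pm1\Big\}, &&\text{(Clean majority in each class)}\\
F_4&:=\big\{\|\bs a-\bsig\|^2\le9\eta n\rho+\|\bmu\|^{-2}\big\}. &&\text{(Weight of flipped labels)}
\end{align*}

\section{Main Results}
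Fix $\delta\in(0,1)$. Set $C=512K^{2/r}$ and $c=10^4$, and let $C_2(g)=2^{2+2/k}\|g^{-2}\|_{L^{k/2}}/\E g^{-2}$ be the constant used by \citet{Hashimoto2025} and \citet{Kondo2025}. Our hypotheses on sample size, signal and dimension are
\begin{align}
n&\ge\delta^{-\frac2{k-2}}\big(4C_2(g)/\kappa\big)^{\frac k{k-2}},\tag{A1}\label{A1}\\
\|\bmu\|^2&\ge\frac C\theta\,\delta^{-1/2}\|\Sigma^{1/2}\bmu\|,\tag{A2}\label{A2}\\
\Tr(\Sigma)&\ge\frac C\theta\max\Big\{\frac n\delta,\ \Big(\frac n\delta\Big)^{2/r}p^{2/r-1/2}\Big\}\|\Sigma\|_F.\tag{A3}\label{A3}
\end{align}
Each of Theorems~\ref{thm:1}--\ref{thm:3} implies the theorem with the same number in \citet{Kondo2025}, as we check in Appendix~\ref{sec:compare}.

\subsection{Noiseless Case}

\begin{theorem}[Noiseless]\label{thm:1}
In Model (EM) with $\eta=0$, assume \eqref{A1}--\eqref{A3}. With probability at least $1-5\delta$, the sample is separable, gradient descent converges in direction to $\tw$, and
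\[
\mathcal R\le c\,\|\E[\tilde{\bs z}\tilde{\bs z}^\top]\|\left(\frac1{\|\bmu\|^2}+\frac1{n\rho\|\bmu\|^4}\right).
\]
\end{theorem}

This is the case $\eta=0$ of the argument for Theorem~\ref{thm:3}. When the signal is longer than every noise vector, no lower bound on $n$ is needed.

\begin{theorem}[Noiseless, Large Signal]\label{thm:2}
In Model (EM) with $\eta=0$, assume
\[
\|\bmu\|\ge3\sqrt2\,\|g\|_{L^l}\Big(\frac n\delta\Big)^{1/l}\sqrt{\Tr(\Sigma)},\qquad
\Tr(\Sigma)\ge7K^{2/r}\Big(\frac n\delta\Big)^{2/r}\max\{p^{2/r-1/2},n^{2/r}\}\|\Sigma\|_F .
\]
With probability at least $1-2\delta$, the sample is separable, gradient descent converges in direction to $\tw$, and $\mathcal R\le36\max\{\|\Sigma\|,1\}/\|\bmu\|^2$.
\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:2}]
A multiple of $\bmu$ is feasible, so $\tw$ is short. Any single constraint then bounds $m$ from below. Appendix~\ref{sec:proof2} has the computation.
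\end{proof}

\subsection{Noisy Case}

\begin{theorem}[Noisy]\label{thm:3}
In Model (EM) with $\eta\in(0,1/2)$, assume \eqref{A1}--\eqref{A3}. With probability at least $1-5\delta$, the sample is separable, gradient descent converges in direction to $\tw$, and
\[
\mathcal R_N-\eta\ \le\ \mathcal R\ \le\ \frac{c\,\|\E[\tilde{\bs z}\tilde{\bs z}^\top]\|}{(1-2\eta)^2}\left(\eta n\rho+\frac1{\|\bmu\|^2}+\frac1{n\rho\|\bmu\|^4}\right).
\]
\end{theorem}

\begin{proof}[Proof Sketch for Theorems~\ref{thm:1} and~\ref{thm:3}]
Moment estimates give $F_1,\dots,F_4$. By \eqref{eq:cheb}, two bounds remain.

1. An upper bound on $\|\tw\|$ comes from an explicit feasible point.

2. For a lower bound on $m$, the KKT conditions give $m=\|\bmu\|^2\sum_i\sigma_i\lambda_i$, where the multiplier $\lambda_i$ is the positive part of $a_i(1-y_{N,i}\hat b)-m\sigma_i$, up to a small error. Substituting and using $F_3$ yields $m/\|\bmu\|^2\ge\theta n\rho/4-4n\rho\,m_+$, which can be solved for $m$.

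The complete proof is in Appendices~\ref{sec:events} and~\ref{sec:proof13}.
\end{proof}

\subsection{Isotropic Case}

\begin{corollary}\label{cor:iso}
Let $\Sigma=I_p$, and fix $\eta$, $r$, $K$ and the law of $g$. Suppose that $n\to\infty$ with
\[
\|\bmu\|\gg(p/n)^{1/4}\qquad\text{and}\qquad p\gg\max\{n^2,\ n^{2/(r-2)}\},
\]
where $\gg$ means that the ratio diverges. Then $\tw$ exists and fits all training labels with probability tending to one, and $\mathcal R\to0$ in probability.
\end{corollary}

\begin{proof}
Fix $\delta$. Conditions \eqref{A1} and \eqref{A2} hold eventually because $n$ and $\|\bmu\|$ diverge. So does \eqref{A3}, because $p\gg n\sqrt p$ and $p\gg(np)^{2/r}$. Theorems~\ref{thm:1} and~\ref{thm:3} bound $\mathcal R$ by a constant times $n/p+\|\bmu\|^{-2}+p/(n\|\bmu\|^4)$, which tends to zero. Since $\delta$ is arbitrary, the claim follows.
\end{proof}

\section{Discussion}

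\subsection{Comparison of Assumptions and Interpretation}
Table~\ref{tab:comparison} compares the hypotheses in the noisy case.

\begin{table}[h!]
\centering
\caption{Sufficient conditions under label noise. Factors depending only on $\eta$, $\delta$ and the laws of $g$ and $\bs\xi$ are omitted.}
\label{tab:comparison}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Requirement} & \textbf{\citet{Kondo2025}} & \textbf{This paper}\\
\midrule
Lower bound on $\Tr(\Sigma)/\|\Sigma\|_F$ & $n^{2/r+1/l+1/2}\max\{p^{2/r-1/2},n^{2/r}\}$ & $\max\{n^{2/r}p^{2/r-1/2},n\}$\\
\addlinespace
Lower bound on $\Tr(\Sigma)$ for the intercept & $n^{3/2+2/k+1/l}$ & None\\
\addlinespace
Signal regime beyond \eqref{A2} & One of two alternatives & None\\
\addlinespace
Threshold for $p$ when $\Sigma=I_p$ & $\max\{n^{\frac{4+(1+2/l)r}{2(r-2)}},n^{1+8/r+2/l}\}$ & $\max\{n^{\frac2{r-2}},n^2\}$\\
\bottomrule
\end{tabular}
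\end{table}

\paragraph{Why the proof is shorter.}
To identify $\tw$ with the least squares interpolator, one must control the sign of each of $n$ coefficients. This is a coordinatewise task, and the earlier hypotheses accordingly involve $\max_i\|\bs z_i\|$. The bound \eqref{eq:cheb} needs only the single sum $\langle\bsig,\blam\rangle$. Since the positive part is $1$-Lipschitz, one use of Cauchy--Schwarz controls the error in this sum, whichever multipliers vanish.

\paragraph{Why the bias needs no extra dimension.}
A constant feature adds a rank-one term to the Gram matrix, and a perturbation argument has to make that term small. We keep the intercept on the right-hand side of the constraints. There it shifts weight from one observed class to the other. Clean labels outweigh flipped ones within each class, so no such shift can destroy the alignment with $\bmu$.

\subsection{Implications}
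Removing the intercept condition enlarges the range in which the error is known to vanish. Fix $\eta>0$ and $\delta$, and take $\Sigma=(n^{5/4}/p)I_p$ and $\|\bmu\|^2=n$, with $p$ sufficiently large in terms of $n$. Theorem~\ref{thm:3} gives $\mathcal R=O(n^{-1/4})$, although $\Tr(\Sigma)$ is far below $n^{3/2}$. The proof also applies to homogeneous classifiers: set $\hat b=0$ throughout and replace $\|\E[\tilde{\bs z}\tilde{\bs z}^\top]\|$ by $\|\Sigma\|$.

\subsection{Limitations and Future Work}
We do not claim that \eqref{A1}--\eqref{A3} are necessary, and the constants are not optimized. The intercept still enters the conclusion through the factor $\max\{\|\Sigma\|,1\}$. As in \citet{Kondo2025}, it is penalized in \eqref{eq:svm}; an unpenalized intercept would need a separate bound on $|\hat b|$.

\section{Conclusion}
Benign overfitting with a bias term follows from a feasible point and a weighted sum of the KKT conditions. The argument bypasses the least squares interpolator, and its hypotheses are the same with and without the intercept.

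\begin{thebibliography}{99}

\bibitem[Cao et~al.(2021)]{Cao2021}
Y.~Cao, Q.~Gu, and M.~Belkin.
Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures.
In \emph{Advances in Neural Information Processing Systems 34}, 2021.

\bibitem[Chatterji and Long(2021)]{Chatterji2021}
N.~S. Chatterji and P.~M. Long.
Finite-sample analysis of interpolating linear classifiers in the overparameterized regime.
\emph{Journal of Machine Learning Research}, 22:1--30, 2021.

\bibitem[Frei et~al.(2023)]{Frei2023}
S.~Frei, G.~Vardi, P.~L. Bartlett, and N.~Srebro.
Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization.
In \emph{Conference on Learning Theory}, 2023. arXiv:2303.01462.

\bibitem[Hashimoto et~al.(2025)]{Hashimoto2025}
I.~Hashimoto, S.~Volgushev, and P.~Zwiernik.
Universality of benign overfitting in binary linear classification.
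arXiv:2501.10538, 2025.

\bibitem[Hsu et~al.(2021)]{Hsu2021}
D.~Hsu, V.~Muthukumar, and J.~Xu.
On the proliferation of support vectors in high dimensions.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2021.

\bibitem[Kondo(2025)]{Kondo2025}
Y.~Kondo.
Benign overfitting in linear classifiers with a bias term.
arXiv:2511.12840, 2025.

\bibitem[Shamir(2022)]{Shamir2022}
O.~Shamir.
The implicit bias of benign overfitting.
In \emph{Conference on Learning Theory}, 2022. arXiv:2201.11489.

\bibitem[Soudry et~al.(2018)]{Soudry2018}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro.
The implicit bias of gradient descent on separable data.
\emph{Journal of Machine Learning Research}, 19(70):1--57, 2018.

\bibitem[von Bahr and Esseen(1965)]{vonBahr1965}
B.~von Bahr and C.-G. Esseen.
Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$.
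\emph{Annals of Mathematical Statistics}, 36(1):299--303, 1965.

\bibitem[Wang and Thrampoulidis(2022)]{Wang2022}
K.~Wang and C.~Thrampoulidis.
Binary classification of Gaussian mixtures: Abundance of support vectors, benign overfitting, and regularization.
\emph{SIAM Journal on Mathematics of Data Science}, 4(1):260--284, 2022.

\end{thebibliography}

\appendix

\section{Appendix}
Appendix~\ref{sec:events} shows that the events $F_1,\dots,F_4$ are likely, and Appendix~\ref{sec:proofs} deduces the theorems. Appendix~\ref{sec:compare} recovers the statements of \citet{Kondo2025}.

\subsection{Analysis of the Key Events}\label{sec:events}
The estimates here are standard, and play the role of Lemma~3.1 of \citet{Hashimoto2025}. We use Markov's inequality in the form $\mathbb P(|X|>\delta^{-1/q}\|X\|_{L^q})\le\delta$. We also use the inequality of \citet{vonBahr1965}: for independent centered $X_i$ and $1\le q\le2$,
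\begin{equation}\label{eq:vbe}
\E\Big|\sum_iX_i\Big|^q\le2\sum_i\E|X_i|^q .
\end{equation}

\begin{lemma}\label{lem:gram}
Let $V$ have rows $\bs v_i^\top$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|VV^\top-\tau I_n\|\le7K^{2/r}\delta^{-2/r}\max\{n,\ n^{2/r}p^{2/r-1/2}\}\,\|\Sigma\|_F .
\]
\end{lemma}

\begin{proof}
Put $q=r/2$, and split $VV^\top-\tau I_n=D+H$ into its diagonal and off-diagonal parts. Since $\E\langle\bs v_i,\bs v_j\rangle^2=\|\Sigma\|_F^2$ for $i\ne j$, we have $\E\|H\|_F^2\le n^2\|\Sigma\|_F^2$. Each $D_{ii}$ is distributed as
\[
\sum_j\Sigma_{jj}(\xi_j^2-1)+\sum_{j\ne j'}\Sigma_{jj'}\xi_j\xi_{j'} .
\]
We have $\|\xi_j^2-1\|_{L^q}\le2K^{2/r}$. By \eqref{eq:vbe} and H\"older's inequality, the first sum therefore has $L^q$ norm at most $4K^{2/r}(\sum_j\Sigma_{jj}^q)^{1/q}\le4K^{2/r}p^{2/r-1/2}\|\Sigma\|_F$. The second sum has $L^2$ norm at most $\sqrt2\|\Sigma\|_F$. Because $\|D\|^q\le\sum_i|D_{ii}|^q$, the $L^q$ norm of $\|D\|+\|H\|$ is at most $(6K^{2/r}n^{2/r}p^{2/r-1/2}+n)\|\Sigma\|_F$. Now apply Markov's inequality.
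\end{proof}

\begin{lemma}\label{lem:events}
Let $\eta\in[0,1/2)$. Under \eqref{A1}--\eqref{A3}, the events $F_1,\dots,F_4$ hold together with probability at least $1-5\delta$.
\end{lemma}

\begin{proof}
Put $h_i=y_{N,i}\langle\bs v_i,\bmu\rangle/(\sqrt\tau\|\bmu\|^2)$. Since $a_iy_{N,i}\bs x_i=s_ia_i\bmu+y_{N,i}\bs v_i/\sqrt\tau$, the splitting \eqref{eq:split} has
\begin{equation}\label{eq:explicit}
\sigma_i=s_ia_i+h_i,\qquad G_{ij}=y_{N,i}y_{N,j}\frac{\langle\bs v_i,\bs v_j\rangle}{\tau}-\|\bmu\|^2h_ih_j .
\end{equation}

\paragraph{Step 1: The noise vectors.}
With probability at least $1-\delta/2$,
\[
\|\bs h\|^2\le\frac2\delta\,\E\|\bs h\|^2=\frac{2n\|\Sigma^{1/2}\bmu\|^2}{\delta\tau\|\bmu\|^4}.
\]
Bound the right side first by \eqref{A2} and $1/\tau\le\rho$, and then by \eqref{A3} and $\|\Sigma^{1/2}\bmu\|^2\le\|\Sigma\|_F\|\bmu\|^2$. This gives
\begin{equation}\label{eq:h}
\|\bs h\|\le\frac{\theta\sqrt{n\rho}}{16},\qquad \|\bmu\|^2\|\bs h\|^2\le\frac{2\theta}{512}.
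\end{equation}
By \eqref{A3} and Lemma~\ref{lem:gram} at level $\delta/2$, we have $\|VV^\top/\tau-I_n\|\le14\theta/512$ with probability at least $1-\delta/2$. Conjugation by a diagonal sign matrix preserves the norm, so \eqref{eq:explicit} yields $\|G-I_n\|\le16\theta/512$. This is $F_1$.

\paragraph{Step 2: The weights.}
Condition \eqref{A1} can be rewritten as
\begin{equation}\label{eq:A1}
C_2(g)(n/\delta)^{2/k}\le\kappa n/4 .
\end{equation}
Let $f_i=f(y_i,s_i)$ with $|f|\le1$. The variables $f_ia_i^2$ are i.i.d.\ with mean $\rho\,\E f_1$, and after centering their $L^{k/2}$ norm is at most $2\|g^{-2}\|_{L^{k/2}}/\tau$. By \eqref{eq:vbe} and Markov's inequality, with probability at least $1-\delta$,
\[
\Big|\sum_if_ia_i^2-n\rho\,\E f_1\Big|\le\tfrac12C_2(g)(n/\delta)^{2/k}\rho\le\kappa n\rho/8 .
\]
Apply this to the four choices $f_i=1$, $f_i=\mathbf 1\{s_i=-1\}$ and $f_i=s_i\mathbf 1\{y_{N,i}=j\}$ for $j=\pm1$. Their means are $1$, $\eta$ and $\theta/2$. With probability at least $1-4\delta$ we get
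\[
\|\bs a\|^2\le\tfrac98n\rho,\qquad\sum_{i:\,s_i=-1}a_i^2\le\tfrac98\eta n\rho,\qquad\sum_{i:\,y_{N,i}=j}s_ia_i^2\ge\tfrac38\theta n\rho\quad(j=\pm1),
\]
where the middle sum is empty if $\eta=0$.

Now use $\sigma_i=s_ia_i+h_i$ and \eqref{eq:h}. Event $F_2$ follows from $\|\bsig\|\le\|\bs a\|+\|\bs h\|$. Event $F_3$ follows from $\sum_i|a_ih_i|\le\|\bs a\|\|\bs h\|\le\theta n\rho/8$. Event $F_4$ follows from $\|\bs a-\bsig\|^2\le8\sum_{i:\,s_i=-1}a_i^2+2\|\bs h\|^2$.
\end{proof}

\subsection{Proofs of Main Theorems}\label{sec:proofs}

\subsubsection{Proof of Theorems~\ref{thm:1} and~\ref{thm:3} (Noiseless and Noisy)}\label{sec:proof13}
Both theorems follow from \eqref{eq:cheb}, Lemma~\ref{lem:events} and the next lemma, since $256\cdot36\le c$.

\begin{lemma}\label{lem:main}
On $F_1\cap\dots\cap F_4$, the sample is separable, $m>0$, and
\[
\frac{\|\tw\|^2}{m^2}\le\frac{256}{\theta^2}\left(36\,\eta n\rho+\frac5{\|\bmu\|^2}+\frac1{n\rho\|\bmu\|^4}\right).
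\]
\end{lemma}

\begin{proof}
After multiplication by $a_i$, the $i$-th constraint in \eqref{eq:svm} reads
\begin{equation}\label{eq:constraint}
\sigma_i\langle\bs w,\bmu\rangle+\langle\bs w,\bs u_i\rangle\ge a_i(1-y_{N,i}b).
\end{equation}

\paragraph{Step 1: Feasible points.}
By $F_1$ we have $G\succeq I_n/2$. For any $t\in\R$, the choice $\bs w=t\bmu/\|\bmu\|^2+U^\top G^{-1}(\bs a-t\bsig)$ and $b=0$ gives equality in \eqref{eq:constraint}, because $U\bmu=\bs 0$. Hence the sample is separable, and
\begin{equation}\label{eq:norm}
\|\tw\|^2\le\frac{t^2}{\|\bmu\|^2}+2\|\bs a-t\bsig\|^2\qquad\text{for all }t\in\R .
\end{equation}

\paragraph{Step 2: The multipliers.}
By the KKT conditions, $\hw=\sum_i\lambda_i(\sigma_i\bmu+\bs u_i)$, where $\lambda_i\ge0$ and the constraint \eqref{eq:constraint} is tight whenever $\lambda_i>0$. Put $\bs e=(G-I_n)\blam$. Then $m=\|\bmu\|^2\langle\bsig,\blam\rangle$ and $\langle\hw,\bs u_i\rangle=\lambda_i+e_i$. So $\lambda_i$ is at least $0$ and at least $a_i(1-y_{N,i}\hat b)-m\sigma_i-e_i$, and it equals one of the two:
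\begin{equation}\label{eq:fixed}
\lambda_i=\big(a_i(1-y_{N,i}\hat b)-m\sigma_i-e_i\big)_+ .
\end{equation}
To bound $\bs e$, take $t=0$ in \eqref{eq:norm}. This gives $\frac12\|\blam\|^2\le\|U^\top\blam\|^2\le\|\hw\|^2\le2\|\bs a\|^2$. By $F_1$ and $F_2$,
\[
\|\bsig\|\|\bs e\|\le2\sqrt{n\rho}\cdot\frac\theta{32}\cdot4\sqrt{n\rho}=\frac{\theta n\rho}4 .
\]

\paragraph{Step 3: Alignment with the signal.}
For all real $\sigma,d,m,e$,
\[
\sigma\,(d-m\sigma-e)_+\ge\sigma d_+-m_+\sigma^2-|\sigma e| .
\]
Indeed, the left side is nonincreasing in $m$ for either sign of $\sigma$. We may thus replace $m$ by $m_+$, and then use that the positive part is $1$-Lipschitz. Apply this to \eqref{eq:fixed} and sum over $i$. By $F_2$ and $F_3$,
\begin{align*}
\frac m{\|\bmu\|^2}=\sum_i\sigma_i\lambda_i
&\ge\sum_ia_i\sigma_i(1-y_{N,i}\hat b)_+-m_+\|\bsig\|^2-\|\bsig\|\|\bs e\|\\
&\ge\frac{\theta n\rho}4\Big[(1-\hat b)_++(1+\hat b)_+\Big]-4n\rho\,m_+-\frac{\theta n\rho}4\\
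&\ge\frac{\theta n\rho}4-4n\rho\,m_+ ,
\end{align*}
since the bracket is at least $2$. This rules out $m\le0$. Solving for $m$ gives
\[
m\ge\frac{\theta t}{16},\qquad\text{where}\quad\frac1t=1+\frac1{4n\rho\|\bmu\|^2}.
\]

\paragraph{Step 4: Combining the bounds.}
Use this value of $t$ in \eqref{eq:norm}. Since $\|\bs a\|^2\le4n\rho$,
\[
\frac{\theta^2}{256}\cdot\frac{\|\tw\|^2}{m^2}\le\frac{\|\tw\|^2}{t^2}
\le\frac1{\|\bmu\|^2}+2\Big\|\bs a-\bsig+\frac{\bs a}{4n\rho\|\bmu\|^2}\Big\|^2
\le\frac1{\|\bmu\|^2}+4\|\bs a-\bsig\|^2+\frac1{n\rho\|\bmu\|^4}.
\]
The lemma now follows from $F_4$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:2} (Noiseless, Large Signal)}\label{sec:proof2}
\citet{Hashimoto2025} already treat this regime by a geometric argument. We include one for completeness.

\begin{proof}
By a union bound and Markov's inequality, $\max_ig_i\le\|g\|_{L^l}(n/\delta)^{1/l}$ with probability at least $1-\delta$. By Lemma~\ref{lem:gram} and $n\le n^{4/r}$, we have $\max_i\|\bs v_i\|^2\le2\tau$ with probability at least $1-\delta$. When both hold, $\|\bs z_i\|\le\|\bmu\|/3$ for all $i$. Then $(\bs w,b)=(3\bmu/(2\|\bmu\|^2),0)$ is feasible, so $\|\tw\|\le3/(2\|\bmu\|)$.

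If $\|\bmu\|<6$, the claimed bound exceeds $1$. Otherwise the first constraint gives
\[
1\le m+\|\hw\|\|\bs z_1\|+|\hat b|\le m+\tfrac12+\tfrac14 .
\]
Thus $m\ge1/4$ and $\|\tw\|^2/m^2\le36/\|\bmu\|^2$, and \eqref{eq:cheb} finishes the proof.
\end{proof}

\subsection{Supplementary Material: Recovering the Earlier Statements}\label{sec:compare}

\paragraph{Theorems 1 and 3.}
In these theorems, \citet{Kondo2025} assumes \eqref{A1} with $6$ and $32$, respectively, in place of $4$. Both also assume \eqref{A2} or a stronger inequality, with a constant that may depend on the laws of $g$ and $\bs\xi$. We take that constant to be our $C$. Their conditions $\Tr(\Sigma)\ge C\,T_{Hom}$ and $\Tr(\Sigma)\ge C\,T'_{Hom}$ each imply
\[
\Tr(\Sigma)\ge C\sqrt n\,(n/\delta)^{2/r}\max\{p^{2/r-1/2},n^{2/r}\}\|\Sigma\|_F .
\]
Since $C_2(g)\ge1$, $k\le4$ and $\kappa\le\theta$, inequality \eqref{eq:A1} gives $\sqrt n\ge\theta^{-1}\delta^{-1/2}$. Since $r\le4$, we also have $\delta^{-1/2}(n/\delta)^{2/r}n^{2/r}\ge n/\delta$. Hence \eqref{A3} holds. The remaining hypotheses of those theorems are not needed.

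The conclusions there are stated with probabilities $1-5\delta$ and $1-6\delta$, and in terms of $\tilde{\bmu}=(\bmu,0)$, whose norm is $\|\bmu\|$. They therefore follow from ours, whether the test label is taken to be $y$ or $y_N$.

\paragraph{Theorem 2.}
The hypotheses in \citet{Kondo2025} have the same form as ours. In place of $3\sqrt2$ they have $\frac{3\sqrt2}2C_H$ with $C_H>2$. In place of $7K^{2/r}$ they have $2C_1(r,K)$, where
\[
C_1(r,K)=8\big\{2(K^{2/r}+1)^{r/2}+2^{r/4}\big\}^{2/r}\ge8K^{2/r}
\]
is the constant of \citet{Hashimoto2025}. Both constants exceed ours.

\paragraph{The isotropic corollary.}
The signal condition is the same as in Corollary~\ref{cor:iso}. The exponents of $n$ in the earlier condition on $p$ are strictly larger than ours, because $\frac{4+(1+2/l)r}{2(r-2)}>\frac2{r-2}$ and $1+8/r+2/l>2$.

\end{document}
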